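\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ii}{{\tt i}}
\newcommand{\hA}{\widehat A}
\newcommand{\hC}{\widehat C}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{2D Eigenvalue Problem: Linearly Many Solutions\\ on a Fixed Number of Leading Eigencurves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 2D-eigenvalues of an $n\times n$ Hermitian pair $(A,C)$ are the stationary points of the eigencurves of $A-\mu C$. When they are finite in number, an algebraic count allows about $n^2$ of them. We prove that, for every fixed $k$, only $O(n)$ of them lie on the $k$ largest eigencurves. The constant depends on $k$ alone, and is not explicit. For $2\le k\le n$ we construct pairs with at least $kn/12$ such 2D-eigenvalues. As a consequence, for every fixed $k\ge2$, the $k$-th largest eigenvalue of $A-\mu C$ has $\Theta(n)$ locally extremal values in the worst case.
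\end{abstract}

\section{Introduction}

Let $A,C\in\mathbb{C}^{n\times n}$ be Hermitian, with $C$ indefinite. The \emph{two dimensional eigenvalue problem} (2DEVP) of Su, Lu and Bai \cite{SLB} asks for $\mu,\lambda\in\mathbb{R}$ and $x\in\mathbb{C}^n$ such that
\begin{equation}\label{2devp}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1 .
\end{equation}
The point $(\mu,\lambda)$ is a \emph{2D-eigenvalue}, and $x$ is its \emph{2D-eigenvector}. The problem comes from the optimization of one of the sorted eigencurves $\lambda_1(\mu)\ge\dots\ge\lambda_n(\mu)$ of $A-\mu C$:
\begin{equation}\label{evopt}
\inf_{\mu\in\mathbb{R}}\lambda_k(\mu).
\end{equation}
It is shown in \cite[Sections 5 and 6]{SLB} that each local extremum of a sorted eigencurve is a 2D-eigenvalue, and that the 2D-eigenvalues are finite in number exactly when all pairs $(A-\sigma I,C)$, $\sigma\in\mathbb{R}$, are regular. This leaves open how many of them stand in the way of solving \eqref{evopt}. The curve $\lambda_1$ is convex, but the others need not be. In large problems, $k$ is typically much smaller than $n$.

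Three kinds of counts are known. First, B\'ezout's theorem gives $n(n-1)$ complex stationary points for a generic pair; see Plestenjak \cite{Ple}. This does not distinguish between the eigencurves. Second, a line that is not part of the spectrum meets the first $k$ eigencurves at most $2k$ times; see Binding and Volkmer \cite{BV} and Rivas and Robinson \cite{RR}. This does not limit oscillations at different heights. Third, for commuting $A$ and $C$ the eigencurves are the levels of a line arrangement, to which the bounds of Alon and Gy\H{o}ri \cite{AG} and Clarkson \cite{Cla} apply. Those arguments use the individual lines. The related question of how inflection points are distributed among the ovals of a hyperbolic curve is studied in \cite{ABL}.

Our objective is to determine the order of growth in $n$ for every fixed $k$.

\begin{theorem}\label{main}
For every $k\ge1$ there is a constant $c_k$ such that the following holds for all $n\ge k$.
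\begin{enumerate}[(i)]
\item For every Hermitian pair of order $n$, the 2D-eigenvalues on $\lambda_1,\dots,\lambda_k$ have at most $c_kn$ distinct components $\lambda$.
\item If the pair has finitely many 2D-eigenvalues, at most $kc_kn$ of them lie on $\lambda_1,\dots,\lambda_k$.
\item If $k\ge2$, some real symmetric pair of order $n$ with finitely many 2D-eigenvalues has at least $kn/12$ of them on $\lambda_1,\dots,\lambda_k$.
\end{enumerate}
\end{theorem}

No assumption is made on multiplicities, spectral gaps or the inertia of $C$. The proof of (i) is by contradiction and gives no value for $c_k$. It therefore says nothing when $k$ grows with $n$.

The main idea is the following. After a projective change of variables, fewer than $k$ roots of the pencil are of negative type. Substituting these roots into a definite pencil produces a Herglotz function whose measure has mass less than $kn$. We then show that a region which carries almost none of this mass cannot contain a long sequence of 2D-eigenvalues at widely separated scales.

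Section~\ref{sec:examples} contains the examples for (iii). Section~\ref{sec:param} constructs the measure. Section~\ref{sec:small} proves a counting result for pencils that depend on a small parameter. Section~\ref{sec:number} proves (i) and (ii). Applications are given in Section~\ref{sec:appl}, and Section~\ref{sec:concl} concludes.

\section{Pairs with many 2D-eigenvalues}\label{sec:examples}

\begin{proposition}\label{stair}
For each $m\ge2$ there is a real symmetric pair of order $m$ such that $C$ is nonsingular with one negative eigenvalue, and $\lambda_2$ has $m-1$ nondegenerate local maxima, of distinct heights, at which it is a simple eigenvalue.
\end{proposition}
\begin{proof}
For $m=2$ take $A-\mu C=\left[\begin{smallmatrix}\mu&1\\1&-\mu\end{smallmatrix}\right]$. Given a pair of order $m$, choose $t$ below its $m-1$ maxima. As $\mu\to+\infty$, we have $\lambda_1\to+\infty$ and $\lambda_2\to-\infty$, and the unit eigenvector $v$ of $\lambda_1$ approaches the negative eigenspace of $C$. Fix $\mu_*$ so large that $\lambda_2(\mu_*)<t<\lambda_1(\mu_*)$ and $v^TC^{-1}v<0$. Consider
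\[
\begin{bmatrix}A-\mu C&\delta(\mu-\mu_*)v\\ \delta(\mu-\mu_*)v^T&t\end{bmatrix}.
\]
The Schur complement of $C$ in the new coefficient matrix is $-\delta^2v^TC^{-1}v>0$, so the inertia is as required. Near $\mu_*$ the second eigenvalue is
$t-\delta^2(\mu-\mu_*)^2/(\lambda_1(\mu_*)-t)+O((\mu-\mu_*)^3)$, which gives a new maximum. The old ones persist for small $\delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Let $r=\lfloor k/2\rfloor$ and $m=\lfloor n/r\rfloor\ge2$. With the pair of Proposition~\ref{stair}, form the direct sum of the pencils $A-(\mu-2^i\delta)C$, $1\le i\le r$. Near a maximum $\mu_*$, the copies $i<l$ of $\lambda_2$ cross with slopes of opposite signs at $\mu_*+(2^i+2^l)\delta/2+O(\delta^2)$. Such a crossing is a 2D-eigenvalue \cite[Section 5]{SLB}. Together with the shifted maxima, we obtain for small $\delta$
\[
\binom{r+1}{2}(m-1)\ \ge\ \frac{r(r+1)}2\cdot\frac n{3r}\ \ge\ \frac{kn}{12}
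\]
distinct 2D-eigenvalues on the first $2r$ eigencurves. Append $n-rm$ diagonal entries $-L-\mu$ with $L$ large. The resulting $C$ is nonsingular, so the number of 2D-eigenvalues is finite.
\end{proof}

\section{The associated parameter eigenvalue problem}\label{sec:param}

From now on $q=k-1$, $\ii=\sqrt{-1}$, and $\Cp$ is the open upper half-plane. For a real point $P=(\mu,\lambda)$, put $H(P)=A-\mu C-\lambda I$ and let $n_+(P)$ be its number of positive eigenvalues. Points on the first $k$ eigencurves have $n_+\le q$. Moving a point upwards does not increase $n_+$, and
\begin{equation}\label{segment}
n_+(P)\le n_+(P')+n_+(P'')\quad\text{if $P$ lies on or above the segment $P'P''$.}
\end{equation}
Let $P_i,P_l$ be 2D-eigenvalues with $\mu_i\ne\mu_l$. The affine function $x_i^HH(\cdot)x_l$ vanishes at both. Hence, for any point $E=(\mu_E,\lambda_E)$,
\begin{equation}\label{gram}
x_i^HH(E)x_l=L_{il}(E)\,x_i^Hx_l,\qquad x_i^HH(E)x_i=\lambda_i-\lambda_E,
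\end{equation}
where $L_{il}(E)$ is the signed height of the line $P_iP_l$ above $E$.

The \emph{frame at $E$} is the system of coordinates $u=1/(\mu_E-\mu)$, $t=u(\lambda-\lambda_E)$ on the half-plane $\mu<\mu_E$. In it,
\begin{equation}\label{frame}
uH(P)=\hA-u\hC-tI,\qquad \hA=C,\quad \hC=-H(E).
\end{equation}
We only use frames with $n_+(E)\le q$, so $\hC$ has at most $q$ negative eigenvalues. At a 2D-eigenvalue, $-x^H\hC x=t/u$. The slopes of the analytic eigencurves through a point are the eigenvalues of $-\hC$ compressed to the eigenspace \cite[Section 4]{SLB}. Therefore
\begin{equation}\label{branch}
\text{some analytic eigencurve through a 2D-eigenvalue has slope } dt/du\ge t/u .
\end{equation}

For $w\in\Cp$, the polynomial $\det(\hA-z\hC-wI)$ has no real zero $z$. We call its zeros in $\Cp$ the \emph{negative roots} at $w$, because their unit null vectors satisfy $y^H\hC y=-\imag w/\imag z<0$. This is the usual notion of negative type in an indefinite inner product space \cite{GLR}. If $\hC$ is nonsingular, letting $w\to\ii\infty$ shows that the number of negative roots equals the number of negative eigenvalues of $\hC$. For singular $\hC$, the limit of $\hC+\delta I$ shows that there are at most $q$.

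By a \emph{M\"obius map} we mean $\phi(z)=(az+b)/(cz+d)$ with real coefficients and $ad-bc=1$. These maps preserve
\[
D(z,z')=\frac{|z-\bar z'|^2}{\imag z\,\imag z'}\qquad(z,z'\in\Cp),
\]
which lies between $e^{\varrho}$ and $4e^{\varrho}$, where $\varrho$ is the hyperbolic distance. Suppose $(\hA-z\hC-wI)v=-wf$ and $(\hA-\zeta\hC-\omega I)y=0$. Put $\widehat v=(cz+d)v$ and $\widehat y=(c\zeta+d)y$. Computing $v^H\hA y$ in two ways gives
\begin{equation}\label{basic}
\bigl(\phi(\zeta)-\overline{\phi(z)}\bigr)\,\widehat v^H\hC\,\widehat y=-(\omega-\bar w)\,v^Hy-\bar w\,f^Hy .
\end{equation}

\begin{proposition}\label{measure}
Let $\hC$ be nonsingular with $q'\ge1$ negative eigenvalues, and let $G=(\hC^2)^{1/2}$. There are a holomorphic $q'\times q'$ matrix function $Z$ on $\Cp$, whose eigenvalues are the negative roots, and a positive semidefinite matrix measure $\Omega$ on $\mathbb{R}$ with $\Omega(\mathbb{R})\preceq I_{nq'}$, such that
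\begin{align}
(\hA-zG-wI)^{-1}&=(I\otimes e)^H\int\frac{d\Omega(x)}{x-w}\,(I\otimes e),\label{herg}\\
|e^He'|^2\,D(z,z')&\le D(w,w')\label{pick}
\end{align}
whenever $Z(w)e=ze$ and $Z(w')e'=z'e'$ with unit vectors $e,e'$.
\end{proposition}
\begin{proof}
We use the following theorem of Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman \cite{GKVW}. A polynomial $f(\alpha,\beta)$ of bidegree $(n_1,n_2)$ with $f(0,0)=1$ and no zeros in the open unit bidisk equals $\det(I-K\diag(\alpha I_{n_1},\beta I_{n_2}))$ for some contraction $K$.

Let $\chi(z)=(z-\ii)/(z+\ii)$, and define $f(\alpha,\chi(w))=\prod_l(1-\alpha\chi(z_l(w)))$, the product being over the negative roots. This function is holomorphic and nonzero for $|\alpha|\le1$, $|\beta|<1$. By dilating in $\beta$ and truncating the Taylor series, we approximate it locally uniformly by polynomials $f_m$ of degree at most $q'$ in $\alpha$, zero-free on the bidisk, with $f_m(0,\beta)=1$. The cited theorem and a Schur complement give $f_m=\det(I-\alpha S_m(\beta))$, where $S_m=K_{11}+\beta K_{12}(I-\beta K_{22})^{-1}K_{21}$, padded by zeros to order $q'$. Each $S_m$ is contractive on the disk. Let $S$ be a subsequential limit and put $Z(w)=\ii(I+S)(I-S)^{-1}$, with $S$ evaluated at $\chi(w)$.

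Then $Z$ has the required eigenvalues and $\imag Z\succeq0$. Positivity of the Pick kernel $(Z(w')-Z(w)^H)/(w'-\bar w)$ gives \eqref{pick}. The function $(\hA\otimes I-G\otimes Z(w)-wI)^{-1}$ has positive semidefinite imaginary part and norm at most $1/\imag w$. By the Herglotz representation \cite{GT}, it is the Cauchy transform of a measure $\Omega$ with $\Omega(\mathbb{R})\preceq I$. Applying it to $I\otimes e$ gives \eqref{herg}.
\end{proof}

\section{Pencils depending on a small parameter}\label{sec:small}

In this section all quantities are semialgebraic functions of a parameter $\eps\to0^+$, and hence Puiseux series. We use dominant monomials as in tropical geometry; see \cite{Spe} for this technique in the setting of Hermitian pencils.

Call a real polynomial $F(u,t)$ \emph{admissible} if, for each real $u$, the polynomial $F(u,\cdot)$ is nonzero and has only real zeros. By Hurwitz's theorem, its leading coefficient in $u$ then has only real zeros. So the number of zeros of $F(\cdot,w)$ in $\Cp$, again called negative roots, is the same for all $w\in\Cp$. The polynomial $\det(\hA-u\hC-tI)$ is admissible. A M\"obius change of $u$, with denominators cleared, preserves admissibility and the number of negative roots.

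Let $F$ be admissible with at most $q$ negative roots. A point $(u,t)$ has \emph{position} $p=(\xi,\eta)\in\mathbb{Q}^2$ if $|u|\asymp\eps^{-\xi}$ and $|t|\asymp\eps^{-\eta}$. The position is \emph{regular} if one monomial of $F$ is of larger order there than all others. This is an open condition, and it holds off finitely many lines. For regular $p$, define
\begin{align*}
d(p)&=\text{the exponent of $t$ in the dominant monomial},\\
r(p)&=\text{the number of negative roots at $\ii\eps^{-\eta}$ of modulus less than $\eps^{-\xi}$}.
\end{align*}
Thus $0\le r(p)\le q$. By Rouch\'e's theorem, $d(p)$ counts the zeros of $F(u,\cdot)$ in $|t|<\eps^{-\eta}$ whenever $|u|=\eps^{-\xi}$.

\begin{definition}
A zero $(u,t)$ of $F$ is \emph{marked} if, for a sign $\varsigma=\pm1$,
\[
u=-\varsigma|u|e^{-\ii\varsigma\theta},\quad t=\varsigma|t|e^{\ii\varsigma\vartheta},\qquad ut\neq0,\quad \theta>0,\quad\vartheta>-\tfrac32\theta,\quad \theta,\vartheta\to0 .
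\]
\end{definition}

\begin{proposition}\label{flux}
There is an integer $M_0$, depending only on $q$, such that $F$ cannot have $M_0$ marked zeros $(u_j,t_j)$ whose positions $p_j=(\xi_j,\eta_j)$ satisfy the following conditions.
\begin{enumerate}[(a)]
\item The $\xi_j$ increase strictly, and all segments $p_ip_l$ have slope greater than $1$.
\item If $p_ip_l$ has an odd integer slope $b\le2q+3$, then $|t_i/u_i^b|\sim|t_l/u_l^b|$.
\item The values of $d$ at the regular positions near the $p_j$ lie in one interval of length $2q$.
\end{enumerate}
\end{proposition}

The point is that $M_0$ does not depend on the degree of $F$.

\begin{proof}
Shifting $t$ by a very high power of $\eps$, we may assume $F(0,0)\ne0$. For an integer $m\ge1$, the polynomial $F_m(u,s)=F(u,su^{2m})$ is admissible. Let $z_1(s),\dots,z_Q(s)$ be its negative roots, and put
\[
\Phi_m(\rho,\sigma)=\sum_{l=1}^Q\real\frac{\ii\rho}{z_l(\ii\sigma)+\ii\rho}\qquad(\rho,\sigma>0).
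\]
This function is $Q$-Lipschitz in $\log\rho$. We establish three properties.

\emph{Step 1: at a regular position $p$, with $\rho=\eps^{-\xi}$ and $\tau=\eps^{-\eta}$,}
\begin{equation}\label{transfer}
\Phi_m(\rho,\tau\rho^{-2m})=r(p)+m\,d(p)+o(1).
\end{equation}
By regularity, $F(u,\ii\tau(u/\rho)^{2m})$ has no zeros with $|u|\asymp\rho$. So the left side is, up to $o(1)$, its number of zeros in the upper half-disk of radius $\rho$. Compare this function with $F(u,\ii\tau)$. On the diameter, linear interpolation of the second argument is a zero-free homotopy with fixed endpoints. On the semicircle both functions are asymptotic to the dominant monomial, so their changes of argument differ by $2\pi m\,d(p)$. The argument principle gives \eqref{transfer}.

\emph{Step 2: $\Phi_m$ does not decrease along any move with $|\Delta\log\sigma|\le\Delta\log\rho$.}
For $\gamma>0$, the function $\Theta(s)=\sum_l(1/s+\gamma/z_l(s))^{-1}$ is holomorphic on $\Cp$, and each term has positive imaginary part. Hence, for some $\beta\ge0$ and a positive measure $\nu$,
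\begin{equation}\label{theta}
\frac{\imag\Theta(s)}{\imag s}=\beta+\int\frac{d\nu(x)}{|x-s|^2},\qquad
Q-\Phi_m(\gamma\sigma,\sigma)=\beta+\int\frac{d\nu(x)}{x^2+\sigma^2}.
\end{equation}
The second identity is the first at $s=\ii\sigma$. It gives monotonicity in the direction $(1,1)$ of the logarithmic coordinates. Using $z_l(-1/s)$ gives the direction $(1,-1)$.

\emph{Step 3: if $(u,t)$ is marked and $s=tu^{-2m}$, then for small $\eps$}
\begin{equation}\label{gain}
\Phi_m(2|u|,2|s|)-\Phi_m(|u|/2,|s|/2)\ge1/40 .
\end{equation}
By symmetry and scaling, assume $\varsigma=1$ and $|s|=1$. Then $s=e^{\ii\psi}$ with $\psi=\vartheta+2m\theta>\theta/2$, and $u$ is a negative root of $F_m$ at $s$. Take $\gamma=|u|$. This root contributes $(e^{-\ii\psi}-e^{\ii\theta})^{-1}$ to $\Theta(s)$, so $\imag\Theta(s)\ge(1-o(1))/(3\psi)$. By \eqref{theta}, $\beta+\int x^{-2}d\nu\le Q$. Hence $\beta$ and the mass outside $[1/2,2]$ contribute $O(\psi)$ to $\imag\Theta(s)$. It follows that $\nu([1/2,2])\ge1/4$. By \eqref{theta}, the increase in \eqref{gain} is at least $\frac14(\frac4{17}-\frac18)>\frac1{40}$.

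By Ramsey's theorem, it now suffices to bound the number $M$ of marked zeros in two cases.

Suppose all slopes lie in one interval $(2m-1,2m+1]$ with $1\le m\le q+1$. Go from a regular position near $p_1$ to one near $p_M$, making the $M$ moves \eqref{gain} in turn. The connecting moves can be taken as in Step 2; for slope $2m+1$ this holds up to $o(1)$, by (b). Then \eqref{transfer} gives $M/40\le q+2q(q+1)$.

Suppose all slopes exceed $2q+3$. By Steps 1--3 with $m=q+1$, there are regular positions $p_j^-,p_j^+$ arbitrarily near $p_j$ such that the integer $r+(q+1)d$ is larger at $p_j^+$ than at $p_j^-$. The segment $p_j^+p_{j+1}^-$ has slope in $[2m-1,2m+1]$ for some $m>q$. Along it $\Delta r+m\Delta d\ge0$. As $|\Delta r|\le q$, this implies $\Delta r+(q+1)\Delta d\ge0$. Hence $M\le q+2q(q+1)$.
\end{proof}

Marked zeros will come from three sources.

\begin{lemma}\label{sources}
\begin{enumerate}[(a)]
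\item Let $(u,t)$ be a real zero with $ut<0$, on a real analytic branch with $(u/t)\,dt/du\le1$ at that point. Then there is a marked zero whose coordinates are $(1+o(1))u$ and $(1+o(1))t$.
\item Let $z$ be a negative root at $\ii\tau$ with $\imag z=o(|z|)$, and let $(\xi,\eta)$ be the position of $(z,\ii\tau)$. Then there is a marked zero at $(\xi,\eta')$ for every rational $\eta'$ near $\eta$.
\item Let $F$ have zeros in $\Cp^2$ with a common value of $|t|$, at positions $(\xi^{(0)},\eta),\dots,(\xi^{(q)},\eta)$, where $\xi^{(0)}<\dots<\xi^{(q)}$. Then there is a marked zero at $(\xi,\eta)$ for every rational $\xi$ in some open subinterval of $(\xi^{(0)},\xi^{(q)})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Rotate $u$ into $\Cp$ by a sufficiently small angle $\theta$ and follow the branch.

(b) The function $h(w)=\sum_l\imag(\bar z-z_l(w))^{-1}$, summed over the negative roots of $F$, is positive and harmonic. Also $h(\ii\tau)\ge1/(2\imag z)$. By Harnack's inequality, some negative root at $w$ lies within $2qD(w,\ii\tau)\imag z$ of $\bar z$. Take $w=\varsigma\eps^{-\eta'}e^{\ii\varsigma\eps^\delta}$ with $\varsigma=-\sign\real z$. For small $\delta>0$ and $|\eta'-\eta|$, that distance is $o(|z|)$, and the zero is marked.

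(c) If $(\xi,\eta)$ is regular, no negative root crosses $|u|=\eps^{-\xi}$ while $t$ moves along its semicircle. If each of the $q$ gaps contained such a $\xi$, there would be $q+1$ negative roots. So one gap contains none. For all but finitely many $\xi$ in this gap, the monomials of largest order have the same exponent of $u$. Their sum gives a limit polynomial in $\eps^\eta t$ with a root $a\ne0$, which is real by Hurwitz's theorem. By Rouch\'e's theorem, for every $u$ with $|u|=\eps^{-\xi}$ there is a zero $t=a\eps^{-\eta}(1+O(\eps^{2\delta}))$, where $\delta>0$. Choose $u$ with $\varsigma=\sign a$ and $\theta=\eps^\delta$.
\end{proof}

\section{Number of 2D-eigenvalues}\label{sec:number}

Suppose that Theorem~\ref{main}(i) fails for some $k$. Then there is a sequence of pairs, each with $N$ 2D-eigenvalues of distinct heights and with $n_+\le q$, such that $N/n\to\infty$. Limits in this section are taken along this sequence, and $a\ll b$ means $a/b\to0$. We derive a contradiction from four propositions and a lemma.

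\subsection{Blocks}

From each pair we select a \emph{block} of 2D-eigenvalues, indexed by $1\le j\le M$, with $M\to\infty$. Consider finitely many quantities that depend on a bounded number of increasing indices and take values in compact metric spaces, such as $[0,\infty]$. By Ramsey's theorem we can pass to a subsequence and to sub-blocks, still with $M\to\infty$, on which each quantity converges uniformly to a limit independent of the indices; compare \cite{BM}. We call this \emph{homogenizing}, and do it whenever such a limit is mentioned. We also discard boundedly many indices freely. Three facts will be used.

\begin{enumerate}[(H1)]
\item For positive numbers $a_j$, the limit of $a_l/a_j$ ($j<l$) is $0$, $1$ or $\infty$, since it equals its own square.

\item Distinct real numbers $a_j$ may be assumed monotone, and the limit of $|a_l-a_j|/|a_j-a_i|$ ($i<j<l$) is $0$ or $\infty$. Indeed, a finite positive limit gives $|a_4-a_2|\sim|a_3-a_2|$, so that the limit is $0$. If it is $\infty$, then $|a_2-a_1|\ll|a_3-a_1|\ll\cdots$, and we say that the numbers \emph{cluster} at the first one. If it is $0$, they cluster at the last one.

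\item For finitely many families of unit vectors $y_j^r$, the limits $\Gamma_{rr'}$ of $(y_i^r)^Hy_l^{r'}$ ($i<l$) form a Hermitian positive semidefinite matrix. Indeed, the means of $y^r_j$ over two consecutive sets of $L$ indices differ by $O(L^{-1/2})+o(1)$, so $\Gamma$ is a limit of Gram matrices of means.
\end{enumerate}

With $G$ as in Proposition~\ref{measure}, put $R(z,w)=-w(\hA-zG-wI)^{-1}$. For $z\in\Cp$ and $w\in\ii\mathbb{R}_{>0}$ this is a contraction.

\begin{proposition}\label{block}
After reflecting $\mu$ if necessary, there are points $E_0$ with $n_+(E_0)\le q$, and blocks of 2D-eigenvalues $P_j$ above and to the left of $E_0$, with distinct $\mu_j$, distinct $\lambda_j$ and $n_+(P_j)\le q$. In the frame at $E_0$, after a translation of $t$, their coordinates $(u_j,t_j)$ have the following properties.
\begin{enumerate}[(i)]
\item The $t_j$ have one sign, and $|t_1|\ll|t_2|\ll\cdots$.
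\item Along the quarter circle from $w_j=\ii|t_j|$ to $t_j$, there is a continuous negative root that tends to $u_j$. Its value $z_j$ at $w_j$ satisfies $D(z_i,z_l)=O(|t_l/t_i|)$ for $i<l$.
\item $\|R(z_j,w_j)-W\|\to0$ for a Hermitian matrix $0\preceq W\preceq I$ that does not depend on $j$.
\end{enumerate}
\end{proposition}
\begin{proof}
A vertical line contains at most $k$ of the points, so we may assume that the $\mu_j$ are distinct. Choose a generic $E_0$ slightly above the lowest point, and keep the points on its more populous side. Then $\hC$ is nonsingular and the $t_j$ are distinct. By \eqref{branch}, an eigencurve of positive slope passes through each point. Its inverse function is a negative root near $t_j$, which can be continued along any path in $\Cp$.

The scalar measure $\tr\Omega$ has mass at most $nq=o(N)$. So there is a set $B$ of $o(N)$ reals such that each component of $\mathbb{R}\setminus B$ has mass $o(1)$. We look for an annulus $\{x:\rho_-<|x-c|<\rho_+\}$ that misses $B$ and contains a block with $\rho_-\ll|t_1-c|\ll\dots\ll|t_M-c|\ll\rho_+$.

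For $b\in B$, let $g(b)\le\infty$ be the distance to the next point of $B$ on the right. Write $b'\prec b$ if $0<b-b'\le g(b)/4$. The least such $b$, if one exists, is the parent of $b'$; add the point $2b-b'$ for this $b$. Suppose $b'\prec b$. Then the chain of parents of $b'$ reaches $b$, and each step is at least four times as long as the one before. Hence
\begin{equation}\label{reflect}
\text{an added point lies in }\bigl[b+\tfrac34(b-b'),\ b+(b-b')\bigr].
\end{equation}
Do the same with left and right exchanged. The enlarged set has $o(N)$ points, so some complementary interval $\mathcal I$ contains unboundedly many $t_j$.

By (H2) they cluster at one of them, say the leftmost, which we call $c$. Let $b$ be the nearest point of $B$ to its left. If there is none, or if $t_j-c\ll c-b$ for all $j$, we have an annulus with center $c$. Otherwise $t_j-c\gg c-b$ for all $j$, and we use the center $b$ with radii $t_2-b$ and $t_{M-1}-b$. A point $b'\in B$ in this annulus would satisfy $b'\prec b$, and \eqref{reflect} would put an added point in $\mathcal I$. In both cases we discard the extreme indices and translate the center to $0$.

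The annulus has mass $o(1)$, so $-w_j\int(x-w_j)^{-1}d\Omega(x)=\Omega([-\rho_-,\rho_-])+o(1)$ in norm. Homogenize so that the unit eigenvectors of $Z(w_j)$ for $z_j$ have a common limit $e$. Then \eqref{pick} gives (ii), and \eqref{herg} gives (iii) with $W=(I\otimes e)^H\Omega([-\rho_-,\rho_-])(I\otimes e)$.
\end{proof}

\subsection{Eigenvectors of a block}

Say that a M\"obius map $\phi$ \emph{aligns} the block with radii $\rho_1\ll\rho_2\ll\cdots$ if $|\phi(z_j)|\asymp\imag\phi(z_j)\asymp\rho_j$. The next proposition says that eigenvectors along an aligned block cannot be nearly orthogonal.

\begin{proposition}\label{parallel}
Let $\phi$ align the block. Let $y_j$ be unit null vectors of $\hA-\zeta_j\hC-\omega_jI$, where $|\omega_j|=|t_j|$, $|\phi(\zeta_j)|\asymp\rho_j$ and $y_j^H\hC y_j\le0$. Then the limit $\Gamma$ of $y_i^Hy_l$ is positive.
\end{proposition}
\begin{proof}
By (H3), $\Gamma\ge0$. Suppose $\Gamma=0$. The means of the $y_j$ are then small, so $y_i^HWy_l\to0$ for $i\ne l$. Let $\kappa$ be the limit of $y_j^HWy_j$. Put $a_j=|t_j|/\rho_j$. By Proposition~\ref{block}(ii), $a_i=O(a_l)$ for $i<l$. Take $2q+1$ indices other than $1$ and $M$, and set $f=\sum\alpha_jy_j$.

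If $\kappa\ge1/2$, let $v=R(z_1,w_1)f$. The condition $Gv=\hC v$ holds on a space of coefficient vectors $\alpha$ of dimension at least $q+1$. On this space \eqref{basic} applies. Put $v'=\widehat v/\sqrt{a_1}$ and $y_j'=\widehat y_j\sqrt{a_1}/a_j$. For $\|\alpha\|=1$ we obtain
\begin{equation}\label{couple}
v'^H\hC v'=O(1),\qquad v'^H\hC y_j'=\delta_j\bar\alpha_j+o(1),\qquad y_i'^H\hC y_l'=o(1)\quad(i\ne l),
\end{equation}
where $\delta_j=-\kappa\omega_j/(a_j\phi(\zeta_j))$ has modulus $\asymp1$. The first estimate is the imaginary part of $v^H(\hA-z_1\hC-w_1I)v=-w_1v^Hf$. The last holds because that entry is $O(a_1/a_i)\,|y_i^Hy_l|$ for $i<l$.

If $\kappa<1/2$, use $v=R(z_M,w_M)f$, $v'=\widehat v/\sqrt{a_M}$ and $y_j'=\widehat y_j/\sqrt{a_M}$. Then \eqref{couple} holds with $|\delta_j|\asymp1-\kappa$.

In either case, for a large fixed $L$, the form $\hC$ is negative on all the vectors $v'-L\sum\bar\delta_j\alpha_jy_j'$. This gives $q+1$ negative eigenvalues, a contradiction.
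\end{proof}

\begin{lemma}\label{patterns}
Let $[\cdot,\cdot]$ be Hermitian forms with at most $q$ negative squares, and let $v_j$ be vectors indexed by the block.
\begin{enumerate}[(a)]
\item If $[v_j,v_j]$ is bounded above and $[v_i,v_l]\to\beta$ for $i<l$, then $\beta$ is real. If also $[v_j,v_j]\le0$, then $\beta\le0$.
\item If $[v_j,v_j]\le0$ and $[v_i,v_l]=(1+o(1))a_l$ for $i<l$, with $a_l>0$, then $a_1\ll a_2\ll\cdots$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $(\ii\sign(l-i))$ of order $m$ has the eigenvalues $\cot((2s-1)\pi/2m)$, $1\le s\le m$. If $\imag\beta\ne0$ and $m$ is large, more than $q+1$ of them are large and of the unfavorable sign. They cannot be offset by a bounded diagonal and a matrix of rank one. If $\beta>0$ and the diagonal is nonpositive, the form is negative on the combinations of $q+2$ vectors whose coefficients sum to zero.

(b) By (H1) and (a), we only need to exclude $a_1\gg a_2\gg\cdots$. Homogenize so that $a_j/a_{j+1}$ is monotone in $j$. For $1\le r\le q+1$, put
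\[
f_r=\frac{v_{3r}}{\sqrt{a_{3r}}}-\frac{\sqrt{a_{3r}}}{a_{3r+1}}v_{3r+1}
\qquad\text{or}\qquad
f_r=\frac{v_{3r}-v_{3r+1}}{\sqrt{a_{3r+1}}},
\]
according as this ratio is nondecreasing or nonincreasing. Then $[f_r,f_r]\le-2+o(1)$. For $r<s$, the square of $|[f_r,f_s]|$ is $O(a_{3r}a_{3s}/a_{3r+1}^2)$ in the first case and $O(a_{3s}^2/(a_{3r+1}a_{3s+1}))$ in the second. By monotonicity these tend to $0$, so there are $q+1$ negative squares.
\end{proof}

\subsection{Reduction to bounded order}

To apply Proposition~\ref{flux}, we need pairs of bounded order and control of $d(p)$. Both come from the first and last points of the block. For a M\"obius map $\phi$, call $(\rho,\tau)$ \emph{shielded} if $z=\phi^{-1}(\ii\rho)$ satisfies
\begin{equation}\label{shield}
D(z,z_1)\,|t_1|\ll\tau\ll|t_M|/D(z,z_M).
\end{equation}
For Puiseux data, this is an open condition on the position of $(\rho,\tau)$.

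\begin{proposition}\label{reduce}
Fix a bounded number of solutions of $(\hA-\zeta\hC-\omega I)y=0$ with $|\omega|\ll|t_M|$. The sequence of pairs can be replaced by a semialgebraic family of pairs of fixed order, depending on $\eps\to0^+$, with the following properties.
\begin{enumerate}[(i)]
\item $\hC$ has at most $q$ negative eigenvalues. The chosen solutions remain solutions, and bounds on $n_+$ at the real ones are preserved. So is any finite list of semialgebraic, $O$ and $o$ relations among their coordinates, the numbers $y^Hy'$ and $y^H\hC y'$, the points $z_1,z_M,t_1,t_M,E_0$, and boundedly many other scalar data.
\item There is an integer $J$ with this property. For each $\phi$, for shielded $(\rho,\tau)$ with position off finitely many lines, and for $\phi(u)=\pm\rho$, the number of eigenvalues of $\hA-u\hC$ in any interval $(-\tau',\tau'')$ with $\tau',\tau''\asymp\tau$ differs from $J$ by at most $q$.
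\end{enumerate}
\end{proposition}
\begin{proof}
Choose $t_*>0$ with $|t_1|,|\omega|\ll t_*\ll|t_M|$, and put $X(z)=\hA-zG-t_*I$. Let $\mathcal E$ be the spectral subspace of $W$ for $[1/2,1]$. If $v=R(z,w)f$, then $X(z)v=w(v-f)-t_*v$. By Proposition~\ref{block}(iii), the spaces
\[
\mathcal U_1=X(z_1)R(z_1,w_1)\mathcal E,\qquad \mathcal U_2=X(z_M)R(z_M,w_M)\mathcal E^\perp
\]
are therefore at angles $o(1)$ from $\mathcal E$ and $\mathcal E^\perp$. Hence they are complementary. Moreover,
\begin{equation}\label{two}
\begin{aligned}
\|X(z_1)^{-1}g+g/t_*\|&=O(|t_1|/t_*^2)\|g\|&&(g\in\mathcal U_1),\\
\|X(z_M)^{-1}g\|&=O(1/|t_M|)\|g\|&&(g\in\mathcal U_2).
\end{aligned}
\end{equation}

Let $\mathcal V_1,\mathcal V_2$ be spanned by the components of the vectors $y$ in $\mathcal U_1,\mathcal U_2$. Put $J=\dim\mathcal V_1$, $\mathcal V=\mathcal V_1\oplus\mathcal V_2$ and $\mathcal V'=\mathcal V+X(z_1)^{-1}\mathcal V+X(z_M)^{-1}\mathcal V$. The dimension $n'$ of $\mathcal V'$ is bounded. Compress $\hA-t_*I$, $\hC$ and $G$ to $\mathcal V'$. Then apply the congruence that is $I$ on $\mathcal V$ and $\delta^{-1}I$ on $\mathcal V'\ominus\mathcal V$. Call the results $\hA'-t_*I$, $\hC'$ and $G'$.

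The chosen solutions and their inner products are unchanged. The matrix $\hC'$ has at most $q$ negative eigenvalues, $G'\succ0$, and $G'-\hC'\succeq0$ has rank at most $q$. For $\delta\le1$ and real $t\le t_*$, the new pencil is congruent to a matrix that is $\preceq$ the compression of the old one. So $n_+$ does not increase.

As $\delta\to0$, $X'(z)^{-1}$ tends to $\Pi X(z)^{-1}\Pi$ for $z=z_1,z_M$, where $\Pi$ is the orthogonal projector onto $\mathcal V$. For small $\delta$, the bounds \eqref{two} thus hold for $X'$ on $\mathcal V_1$ and on $\mathcal V_2\oplus(\mathcal V'\ominus\mathcal V)$. Drop the primes and put $v=X^{-1}g$. We obtain subspaces of dimensions $J$ and $n'-J$ on which, respectively,
\begin{equation}\label{ends}
\|(\hA-z_1G)v\|=O(|t_1|)\|v\|,\qquad \|v\|=O(1/|t_M|)\|(\hA-z_MG)v\|.
\end{equation}

Pass to a subsequence with fixed dimensions. Write each $o(1)$ relation as an inequality with a common bound $\eps$, and each $O(1)$ relation with a fixed constant. The data then satisfy a semialgebraic condition for arbitrarily small $\eps$. Semialgebraic choice \cite{BCR} gives a family for all small $\eps$. This proves (i).

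For (ii), let $z=\phi^{-1}(\ii\rho)$, $w=\ii\tau$ and $R=R(z,w)$. For $z_0\in\Cp$ and $g=(\hA-z_0G)v$, we have
\[
(I-R)v+Rg/w=(z_0-z)(\hA-zG-wI)^{-1}Gv .
\]
Taking imaginary parts of quadratic forms gives $\|G^{1/2}v\|^2\le\|g\|\|v\|/\imag z_0$ and $\|(\hA-zG-wI)^{-1}G^{1/2}\|^2\le1/(\tau\imag z)$. Hence
\[
\|(I-R)v+Rg/w\|^2\le D(z,z_0)\|g\|\|v\|/\tau .
\]
Use this with $z_0=z_1$ and $z_0=z_M$, together with \eqref{shield} and \eqref{ends}. It shows that the limit of $R$ is the identity on a subspace of dimension $J$, and zero on one of dimension $n'-J$. So $\hA-zG$ has $J$ eigenvalues of modulus $\ll\tau$, and the others have modulus $\gg\tau$. If the position is regular for $\det(\hA-uG-tI)$ in the coordinate $\phi$, the same count holds on the whole circle $|\phi(u)|=\rho$. For real $u$, replacing $G$ by $\hC$ changes it by at most $q$.
\end{proof}

In particular, in the frame at $E_0$, condition (c) of Proposition~\ref{flux} holds at shielded positions.

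\subsection{The negative root follows the block}

\begin{proposition}\label{near}
Some M\"obius map $\phi$ aligns the block with the radii $\rho_j=|\phi(u_j)|$.
\end{proposition}
\begin{proof}
By Proposition~\ref{block}(ii), the limit of $|t_l/t_i|/D(z_i,z_l)$ for $i<l$ lies in $(0,\infty]$.

\emph{Case 1: the limit is finite.} Choose $\phi$ with $\phi(z_1)=\ii|t_1|$ and $\phi(z_M)$ on the imaginary axis at a height $\asymp|t_M|$. The bounds on $D(z_1,z_j)$ and $D(z_j,z_M)$ give $|\phi(z_j)|^2=O(|t_j|\imag\phi(z_j))$ and $|t_j|=O(\imag\phi(z_j))$. So $\phi$ aligns the block with radii $|t_j|$. If $|\phi(u_j)|\asymp|t_j|$, we are done.

Otherwise $|\phi(u_j)/t_j|$ tends to $0$ or to $\infty$. The path in Proposition~\ref{block}(ii) then contains points $(\zeta_j^r,\omega_j^r)\in\Cp^2$, $0\le r\le q$, at which $|\omega_j^r/\phi(\zeta_j^r)|$ takes $q+1$ distinct constant values. Let $\alpha_r$ be the limit of $\omega_j^r/\phi(\zeta_j^r)$, and let $y_j^r$ be unit null vectors. By \eqref{basic},
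\[
(\widehat y_i^{\,r})^H\hC\,\widehat y_l^{\,r'}\to-\alpha_{r'}\Gamma_{rr'}\qquad(i<l).
\]
Proposition~\ref{parallel} gives $\Gamma_{rr}>0$, so $\alpha_r>0$ by Lemma~\ref{patterns}(a). Applied to the vectors $\widehat y_{2j}^{\,r}+\kappa\widehat y_{2j+1}^{\,r'}$, the same lemma gives $(\alpha_{r'}-\alpha_r)\imag(\kappa\Gamma_{rr'})=0$ for all $\kappa\in\mathbb{C}$. Thus $\Gamma_{rr'}=0$ for $r\ne r'$. Now $\hC$ is negative definite on the span of the $q+1$ vectors $\widehat y_{2r+1}^{\,r}+\widehat y_{2r+2}^{\,r}$, which is impossible.

\emph{Case 2: the limit is infinite and $D(z_i,z_l)\to\infty$.} Put $\delta_{il}=|z_i-\bar z_l|$. If $\delta_{jl}/\delta_{ij}$ ($i<j<l$) had a finite positive limit, all $\delta_{il}$ would be comparable. The pigeonhole principle in the plane would then give $|z_i-z_l|=o(\delta_{il})$ for some $i\neq l$, contrary to $D(z_i,z_l)\to\infty$. So the limit is $\infty$ or $0$. Take $\phi(z)=z-\real z_1$ or $\phi(z)=-1/(z-\real z_M)$ accordingly. After discarding end indices, $\rho_j=|\phi(z_j)|$ satisfies $\rho_1\ll\rho_2\ll\cdots$.

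For $i\ne j$, replacing $\phi(z_j)$ by $\ii\rho_j$ increases $D(\phi(z_i),\phi(z_j))$ by at most a constant factor. Hence
\begin{equation}\label{fast}
|t_1|/\rho_1\ll|t_2|/\rho_2\ll\cdots,\quad\text{and $(\rho_j,|t_j|)$ is shielded for $1<j<M$.}
\end{equation}
If $\imag\phi(z_j)\asymp\rho_j\asymp|\phi(u_j)|$, we are done. Otherwise keep only $M_0+2$ indices. There are two possibilities.

If $\imag\phi(z_j)\ll\rho_j$, apply Proposition~\ref{reduce} to the solutions at $(z_j,w_j)$, $1<j<M$. Lemma~\ref{sources}(b) gives marked zeros near their positions.

If $|\phi(u_j)|/\rho_j$ tends to $\infty$ or $0$, the $j$-th path contains points with $|\phi(\zeta)|=\rho_j\Lambda^{\pm r}$ for $1\le r\le q+1$, with the corresponding sign. Let $\Lambda\to\infty$ so slowly that $\rho_j\ll\rho_{j+1}$ and \eqref{fast} remain true for all radii in these ranges. Apply Proposition~\ref{reduce} to these points, and then Lemma~\ref{sources}(c).

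In both situations one coordinate of each position may be varied, so we can make all slopes nonintegral. Conditions (a) and (c) of Proposition~\ref{flux} follow from \eqref{fast}. This is a contradiction.

\emph{Case 3: $D(z_i,z_l)$ is bounded.} Take $\phi(z_1)=\ii$. The points $\phi(u_j)$ have a common limit on $\mathbb{R}\cup\{\infty\}$, which a rotation about $\ii$ moves to $\infty$. Keep $M_0+2$ indices and put $\rho_j=\Lambda^{(q+2)j}$, where $\Lambda\to\infty$ slowly. Then \eqref{fast} holds. The $j$-th path starts in a bounded set, so it meets the circles $|\phi(\zeta)|=\rho_j\Lambda^r$, $1\le r\le q+1$. The last argument of Case 2 again gives a contradiction.
\end{proof}

If $a,b,c$ are real and $|a|\ll|b|\ll|c|$, the center of the ideal triangle $abc$ is at bounded hyperbolic distance from $\ii|b|$. Hence, apart from the end indices, Proposition~\ref{near} holds for \emph{every} M\"obius map with $|\phi(u_1)|\ll|\phi(u_2)|\ll\cdots$. Also, by Proposition~\ref{parallel}, the 2D-eigenvectors satisfy
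\begin{equation}\label{Gamma}
x_i^Hx_l\to\Gamma>0\qquad(i\ne l).
\end{equation}

\subsection{Proof of Theorem~\ref{main}(i) and (ii)}

\begin{proof}[Proof of (i)]
By (H2), $u_j$ is monotone. For the real points below, condition (b) of Proposition~\ref{flux} is arranged by applying (H1) before Proposition~\ref{reduce}.

Suppose first that $t_j$ decreases as $u_j$ increases. Let $u_c$ be the point at which the $u_j$ cluster, and discard it. One of the maps $\phi(u)=u-u_c$ and $\phi(u)=-1/(u-u_c)$ gives $|\phi(u_1)|\ll|\phi(u_2)|\ll\cdots$, and then $\phi(u_j)t_j<0$. By \eqref{basic} and \eqref{Gamma},
\[
\widehat x_i^H\hC\,\widehat x_l=(1+o(1))\,\Gamma\,|t_l/\phi(u_l)|\quad(i<l),\qquad \widehat x_j^H\hC\,\widehat x_j<0 .
\]
Lemma~\ref{patterns}(b) yields
\begin{equation}\label{chain}
|t_1/\phi(u_1)|\ll|t_2/\phi(u_2)|\ll\cdots .
\end{equation}
Since $\phi$ aligns the block, the interior points are shielded. By \eqref{branch} and Lemma~\ref{sources}(a) they give marked zeros. Propositions~\ref{reduce} and \ref{flux} now give a contradiction.

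So $t_j$ increases with $u_j$. Set aside the first and last points, which define shielding, and return to the $(\mu,\lambda)$-plane. The heights of the other points are monotone. List these points by decreasing height as $Q_\top,Q_1,\dots,Q_m,Q_\bot$, and index their coordinates in the same way. Reflect $\mu$, if necessary, so that it increases along the list. The point $E_0$ may now lie on either side.

Let $s_{il}>0$ be the absolute slope of the chord $Q_iQ_l$. The limit $\ell$ of $s_{jl}/s_{ij}$ ($i<j<l$) is $0$, $1$ or $\infty$. Indeed, a finite positive limit makes $s_{il}$ asymptotically independent of each index. In \eqref{gram} we have
\begin{equation}\label{Lbot}
L_{il}(Q_\bot)=(\lambda_l-\lambda_\bot)(1-s_{il}/s_{l\bot})\qquad(i<l).
\end{equation}
By (H2), the heights cluster at the top or at the bottom. There are four cases.

\emph{Case A: $\ell=1$; or $\ell=\infty$ and the heights cluster at the bottom.} By \eqref{Lbot}, $L_{il}(Q_\bot)^2\ll(\lambda_i-\lambda_\bot)(\lambda_l-\lambda_\bot)$. So the matrix $(x_i^HH(Q_\bot)x_l)_{i,l\le k}$ is positive definite. This contradicts $n_+(Q_\bot)\le q$.

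\emph{Case B: $\ell=0$ and the heights cluster at the top.} Then the $\mu_j$ also cluster at the top. So $s_{il}\sim s_{\top l}$ and $s_{\top1}\gg s_{\top2}\gg\cdots$. By \eqref{Lbot} and \eqref{Gamma}, the form $-H(Q_\bot)$ has the off-diagonal entries $(1+o(1))\Gamma(\mu_\bot-\mu_\top)s_{\top l}$ and a negative diagonal. This contradicts Lemma~\ref{patterns}(b).

In the other two cases, let $\lambda_c$ be the height at which the heights cluster. We use the frame $(u',t')$ at $E=(\mu_\bot,\lambda_c)$. This point is $Q_\bot$ or lies above it, so $n_+(E)\le q$, also after Proposition~\ref{reduce} is applied. Put
\[
v=u'-u'_\top=u'_\top\,\frac{\mu-\mu_\top}{\mu_\bot-\mu}.
\]
By (H2), $0<v_1\ll v_2\ll\cdots$. At a regular position $p$ near that of $Q_j$, the number $d(p)$ counts the eigenvalues of $A-\mu C$ in a \emph{window} $|\lambda-\lambda_c|<h$. Here $\mu_{j-1}<\mu<\mu_{j+1}$. The numbers $h$, $\mu-\mu_\top$ and $\mu_\bot-\mu$ differ from $|\lambda_j-\lambda_c|$, $\mu_j-\mu_\top$ and $\mu_\bot-\mu_j$ by arbitrarily small powers of $\eps$. By \eqref{segment}, if the window lies above a segment whose endpoints have $n_+\le q$, then $0\le d(p)\le2q$.

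\emph{Case C: $\ell=\infty$ and the heights cluster at the top.} For $j<l$, including $l=\bot$,
\[
\frac{s_{\top j}}{s_{\top l}}\le\frac{\lambda_\top-\lambda_j}{\lambda_\top-\lambda_l}+\frac{s_{\top j}}{s_{jl}}\to0 .
\]
Since $t_j'/v_j=-s_{\top j}/u'_\top$, the points $(v_j,t_j')$ satisfy condition (a) of Proposition~\ref{flux}. By \eqref{branch}, each lies on a branch with $(v/t')\,dt'/dv\le v_j/u_j'\le1$. So Lemma~\ref{sources}(a) gives marked zeros. As $s_{\top j}\ll s_{\top\bot}$, the windows lie above the segment $Q_\top Q_\bot$. This contradicts Proposition~\ref{flux}.

\emph{Case D: $\ell=0$ and the heights cluster at the bottom.} Now $t_j'=s_{j\bot}$, and for $j<l$,
\[
\frac{t_l'}{t_j'}\le\frac{\lambda_l-\lambda_\bot}{\lambda_j-\lambda_\bot}+\frac{s_{l\bot}}{s_{jl}}\to0 .
\]
So in the frame at $Q_\bot$ the block is decreasing, and the argument for \eqref{chain} applies to the points $(-1/v_j,t_j')$ in reverse order. It gives
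\begin{equation}\label{ownfast}
t_1'v_1\gg t_2'v_2\gg\cdots .
\end{equation}
These points yield marked zeros that satisfy (a) and (b) of Proposition~\ref{flux}. It remains to check (c).

Suppose $E_0$ lies on the right. Since $t_j$ increases with $u_j$, the segment $Q_\top E_0$ passes below $Q_1$ and is steeper than $Q_\top Q_1$. Also $s_{\top1}(\mu_2-\mu_1)\gg\lambda_1-\lambda_2\sim\lambda_1-\lambda_\bot$. So the windows for $j\ge3$ lie above this segment.

Suppose $E_0$ lies on the left, and let $s_0$ be the absolute slope of $E_0Q_\bot$. The ratio $s_{j\bot}/s_0$ tends to $0$ or to $\infty$. If it tends to $0$, the windows lie above $E_0Q_\bot$. If it tends to $\infty$, the depth of this segment below $\lambda_\bot$ is $o(h)$. In the frame at $E_0$ we then have $t_j-t_\bot\sim u_j(\lambda_j-\lambda_\bot)$, where $u_j$ decreases with $j$. Hence the $t_j$ cluster at $t_\bot$, and Proposition~\ref{block}(i) shows that $|t_\bot|\ll|t_j|$. So the window is an interval $(-\tau',\tau'')$ in $t$ with $\tau'\sim\tau''\sim uh$. For $j<l$, Proposition~\ref{near} and \eqref{ownfast} give
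\[
D(z_j,z_l)\asymp\frac{v_l}{v_j}\ll\frac{t_j'}{t_l'}\le\frac{\lambda_j-\lambda_\bot}{\lambda_l-\lambda_\bot}=O\Bigl(\Bigl|\frac{t_j}{t_l}\Bigr|\Bigr).
\]
By the triangle inequality and Proposition~\ref{block}(ii), the interior points are shielded, in the M\"obius coordinate $1/v$ of $u$. Since $d$ is locally constant, we may avoid the exceptional lines of Proposition~\ref{reduce}(ii). That proposition gives $|d(p)-J|\le q$.

Thus (c) holds in each situation, contrary to Proposition~\ref{flux}. This proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
It suffices to show that at most $k$ of the points have a given height $\lambda$. Let $P_1,\dots,P_r$ be such points. The pair $(A-\lambda I,C)$ is regular, so its eigenspaces are independent. Hence the span of $x_2,\dots,x_r$ has dimension $r-1$ and meets $\ker H(P_1)$ trivially. By \eqref{gram}, the form $H(P_1)$ vanishes on this span. Therefore $r-1\le n_+(P_1)\le k-1$.
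\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Eigenvalue optimization}

Local extrema of $\lambda_k$ are 2D-eigenvalues. So for every pair, the objective in \eqref{evopt} has at most $c_kn$ locally extremal values. If no eigencurve is horizontal, it has at most $kc_kn$ local minimizers. The order is attained for each fixed $k\ge2$. Take the pair of Proposition~\ref{stair} with $m=n-k+2$, and append $k-2$ diagonal entries $L-\mu$ with $L$ large. Then $\lambda_k$ has at least $n-k+1$ local maxima of distinct heights, and hence at least $n-k$ local minimizers. The same statements hold for the $k$-th smallest eigenvalue, by passing to $(-A,-C)$.

\subsection{Rayleigh quotients}

In its nontrivial case, the minmax of two Rayleigh quotients reduces to minimizing $x^HAx$ subject to $x^HCx=0$ and $x^Hx=1$ \cite[Section 2]{SLB}. A stationary point with $Cx\ne0$ is a 2D-eigenvector. The Hessian of the Lagrangian there is $H(P)$, and the tangent space contains $\{x,Cx\}^\perp$. If the Morse index is at most $j$, then $H(P)$ has at most $j+1$ negative eigenvalues, because $H(P)x=0$. By Theorem~\ref{main}(i), such stationary points give at most $c_{j+2}\,n$ distinct objective values.

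\subsection{Singular values}

For $m\times m$ matrices $X$ and $Y\ne0$, the singular values of $X-\mu Y$ are the first $m$ eigencurves of a Hermitian pair of order $2m$. So the $k$-th largest has at most $2c_km$ locally extremal values. The distance to instability involves the smallest singular value, for which $k=m$. Theorem~\ref{main} gives no information in that case.

\section{Conclusion}\label{sec:concl}

We have sharpened the finiteness theorem for the 2DEVP to a count on the leading eigencurves. For each fixed $k\ge2$, among pairs with finitely many 2D-eigenvalues, the largest possible number on the first $k$ eigencurves has order $n$. The dependence on $k$ remains open. Our examples give $kn/12$, and the measure used in the proof has mass below $kn$. It is natural to ask whether the number is $O(kn)$ uniformly in $k$.

\end{document}
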